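\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title[The Optimal Number of Cutting Planes]{The Optimal Number of Cutting Planes for Multi-Template Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiple template learning trains a structured predictor together with the weights of $m$ feature templates. Every cutting plane costs one inference pass over the data. Mao and Tsang stated that $O(K)$ planes, plus a logarithmic term, suffice for precision $\epsilon$, where $K=CR^2/\epsilon$, $C$ is the trade-off parameter and $R$ is the radius of the whole feature vector. We determine the optimal number of planes up to a universal constant. If $r$ is the radius of a single template and $k=Cr^2/\epsilon$ exceeds an absolute constant, this number is
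\[
\Theta\Big(k+M\log\big(1+K^{2/3}/M\big)\Big),\qquad M=\min\{m,k^2\}.
\]
In particular, $O(k+K^{2/3})$ planes suffice for any number of templates of any size, with no logarithmic factor. When all templates contribute equally to $R$ and $\epsilon$ is small, this improves the earlier bound by a factor of order $m$. The upper bound is attained by a level method that averages its subproblem solutions over a log-concave distribution of template weights. The lower bound holds for all randomized methods that access the data through inference.
\end{abstract}

\maketitle

Structural Support Vector Machines (Structural SVMs) \cite{Tso05} predict sequences, trees and other objects with interdependent parts. Their training problem has exponentially many constraints, so solvers generate constraints on demand by loss-augmented inference. For the squared Euclidean regularizer, the cost of this strategy is well understood. Cutting plane and bundle methods need $O(CR^2/\epsilon)$ inference passes \cite{Joa09,Teo10}, and their dependence on $\epsilon$ is tight \cite{Saha09}.

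In Natural Language Processing, features come in groups generated by templates. There may be hundreds of templates, some with millions of features. Mao and Tsang \cite{MT11} proposed Multiple Template Learning (MTL), which selects templates through the squared mixed norm of Multiple Kernel Learning (MKL) \cite{Bach04}. Their main result \cite[Theorem 2]{MT11} states that the plain cutting plane algorithm stops within
\begin{equation}\label{eq:old}
\Big\lceil\log_2\frac{\Delta}{4R^2C}\Big\rceil+\Big\lceil\frac{16R^2C}{\epsilon}\Big\rceil
\end{equation}
iterations, where $\Delta$ is the largest loss.\footnote{The proof in \cite{MT11} takes a new constraint to give an ascent direction for each of the $m$ quadratics whose minimum is the dual objective. The violation of the constraint controls only a weighted average of these directional derivatives. We do not use that theorem, and we compare with its bound as stated.} However, $R^2$ typically grows in proportion to the number of templates, so (\ref{eq:old}) charges every template at the full rate $1/\epsilon$.

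The squared mixed norm is not strongly convex, and earlier work deals with this in several ways. One way is to change the regularizer \cite{Kloft10,Ora11}, which changes the model. Another is to use subgradient methods or mirror descent \cite{NY83}, at the rate $1/\epsilon^2$; OnlineMKL \cite{Martins10} is of this kind. A third is to nest an SVM solver inside a cutting plane method on the template weights, as in min-min optimization \cite{Gladin21}, which multiplies the two costs. Accurate inner solves can be avoided for certain smooth saddle point problems \cite{Fomin26}, but the risk here is nonsmooth. An additive dependence on the number of kernels is known for the generalization error \cite{SB06}, which is a different question from the cost of training.

Recently, Bullins \emph{et al.} \cite{BGMM26} showed that a Euclidean-Lipschitz convex function can be minimized over an $\ell_1$ ball with error $\widetilde O(1/T)$ after $T$ queries. Mart\'inez-Rubio and Guzm\'an \cite{MG26} and Loginov \emph{et al.} \cite{Log26} attained this rate efficiently, using level methods with Steiner-type centers. These are the closest results to ours. They give $\widetilde O(CrR/\epsilon)$ passes for MTL when each template has a single feature of size at most $r$. For large templates an argument based only on a norm ball cannot give the rate $1/\epsilon$, because the mixed norm ball contains a high-dimensional Euclidean ball of the same radius.

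In this paper we settle the order of the number of inference passes that MTL requires. Our contributions are the following.
\begin{itemize}
\item We give a cutting plane algorithm that certifies precision $\epsilon$ after $1+O(N)$ passes, where $N=k+M\log(1+K^{2/3}/M)$. The bound is independent of $\Delta$ and of the template sizes. Its order never exceeds that of (\ref{eq:old}) or of the other bounds above, and it can be polynomially smaller than all of them at once.
\item We prove a matching lower bound for randomized algorithms. It holds for all $m,r,R,C$ and all $\epsilon$ below a constant multiple of $Cr^2$.
\item We prove a center of gravity inequality for a convex energy in which some variables are integrated out and the others are minimized out. It makes the cost of learning the template weights add to the cost of learning the predictor, with no logarithmic loss.
\end{itemize}

Section~\ref{sec:mtl} presents the algorithm and its convergence. Section~\ref{sec:low} supplies the variant used while the optimality gap is large. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

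\section{Multiple Template Learning with Gibbs Centers}\label{sec:mtl}

\subsection{Model Formulation}

We use the model of \cite{MT11}. The training pairs are $(\mathcal X_i,\mathcal Y_i)$, $i=1,\ldots,n$, and the output space $\mathbb Y$ is finite. The feature map $\Phi=[\Phi_1;\ldots;\Phi_m]$ and the parameter $w=[w_1;\ldots;w_m]$ have one finite-dimensional block per template. We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_{2,p}$ for the $\ell_p$ norm of $(\|w_j\|)_j$. With $\delta\Phi^i(\mathcal Y)=\Phi(\mathcal X_i,\mathcal Y_i)-\Phi(\mathcal X_i,\mathcal Y)$, the objective is
\begin{gather*}
J(w)=\Omega(w)+CR_{emp}(w),\qquad \Omega(w)=\tfrac12\|w\|_{2,1}^2,\\
R_{emp}(w)=\frac1n\sum_{i=1}^n\max_{\mathcal Y\in\mathbb Y}\big[\Delta(\mathcal Y_i,\mathcal Y)-\ip{w}{\delta\Phi^i(\mathcal Y)}\big].
\end{gather*}
A point has \emph{precision} $\epsilon$ if $J(w)-\min J\le C\epsilon$. This is what the stopping rule of \cite{MT11} guarantees.

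We assume that radii $r,R>0$ are known such that every $\delta\Phi^i(\mathcal Y)$ lies in
\begin{equation}\label{eq:G}
G=\{g:\ \|g\|\le R,\ \|g_j\|\le r\ \text{ for all } j\}.
\end{equation}
Without loss of generality $r\le R\le\sqrt m\,r$. If only $R$ is known, one can take $r=R$. An \emph{inference call} at $x$ finds maximizing outputs for all examples. It returns a cutting plane $(q,g)$ with $g\in G$ such that $R_{emp}(w)\ge q+\ip gw$ for all $w$, with equality at $x$. Our bounds use
\begin{equation}\label{eq:N}
k=\frac{Cr^2}{\epsilon},\quad K=\frac{CR^2}{\epsilon},\quad M=\min\{m,k^2\},\quad
N=k+M\log\Big(1+\frac{K^{2/3}}{M}\Big).
\end{equation}
Multiplying $\Phi,\Delta,r,R,\epsilon$ by $C$ and then setting $C=1$ preserves the problem and the quantities (\ref{eq:N}). We therefore take $C=1$ in the algorithm and in all proofs. Logarithms are natural unless a base is shown, and all implied constants are universal.

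\subsection{Level Sets in the Primal}

A working set $\W$ of planes defines the model
\[
J_\W(w)=\Omega(w)+\max_{(q,g)\in\W}\big[q+\ip gw\big]\le J(w).
\]
By the minimax theorem, its minimum is
\begin{equation}\label{eq:dual}
\underline J=\min_wJ_\W(w)=\max_{(q,g)\in\operatorname{conv}\W}\Big[q-\tfrac12\|g\|_{2,\infty}^2\Big].
\end{equation}
This is the quadratically constrained subproblem of \cite{MT11}.

We also maintain a point $\widehat w$ and a number $U\ge J(\widehat w)$. Since subgradients of $\Omega$ can have a large Euclidean norm, we use its Lipschitz envelope
\[
\widetilde\Omega(x)=\min_w\big[\Omega(w)+|x-w|_G\big],\qquad |x|_G=\max_{g\in G}\ip gx .
\]
The function $\widetilde\Omega$ is convex, is at most $\Omega$, and has its subgradients in $G$. As $R_{emp}$ is $1$-Lipschitz for $|\cdot|_G$, a minimizer $x'$ in this formula satisfies $J(x')\le\widetilde\Omega(x)+R_{emp}(x)$.

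To \emph{probe} $x$, we make one inference call at $x$ and add the plane to $\W$. If $\widetilde\Omega(x)+R_{emp}(x)<U$, we replace $U$ by this value and $\widehat w$ by $x'$. Let $a\in2G$ be the new slope plus a subgradient of $\widetilde\Omega$ at $x$. After the probe,
\begin{equation}\label{eq:probe}
J_\W(w)\ge U+\ip a{w-x}\qquad\text{for all }w.
\end{equation}

The algorithm runs in phases, as in the level method \cite{LNN95} and its deep cut version \cite{MG26}. At the start of a phase, set $J_0=\underline J$ and $\gamma=U-J_0$. Let $(\bar q,\bar g)$ solve (\ref{eq:dual}), and put $B=\|\bar g\|_{2,\infty}\le r$. Define
\[
S=\{j:\|\bar g_j\|\ge B/2\}\ \text{ if }B^2\ge2\gamma,\qquad S=\emptyset\ \text{ otherwise}.
\]
Let $u_j=-\bar g_j/\|\bar g_j\|$ for $j\in S$, and $u_j=0$ for $j\notin S$. We split $w$ into a radial part $y(w)\in\mathbb R^m$ and a remainder $w^\perp$ by
\[
y_j(w)=\ip{u_j}{w_j},\qquad w_j^\perp=w_j-y_j(w)u_j .
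\]
These objects stay fixed during the phase. The next proposition replaces strong convexity. It says that a level set is long only in the $|S|$ radial directions, and that these directions cannot be both long and numerous.

\begin{proposition}\label{prop:geom}
We have $|S|B^2\le4R^2$. If $J_\W(w)\le J_0+\gamma$ for the working set at the start of the phase, or for any later one, then
\[
\sum_{j\in S}\|w_j\|\le2B,\qquad \|w^\perp\|_{2,1}\le3\sqrt\gamma,\qquad
\sum_{j=1}^m\big|\,\|w_j\|-y_j(w)\big|\le3\sqrt\gamma .
\]
\end{proposition}

\begin{proof}
The first claim follows from $\|\bar g\|\le R$. Since $J_\W(w)\ge\Omega(w)+\bar q+\ip{\bar g}w$ and $J_0=\bar q-B^2/2$, we have
\[
\tfrac12\big(\|w\|_{2,1}-B\big)^2+\sum_j\big(B\|w_j\|+\ip{\bar g_j}{w_j}\big)\le\gamma .
\]
All terms are nonnegative, so $\|w\|_{2,1}\le B+\sqrt{2\gamma}$. If $B^2<2\gamma$, this is at most $\sqrt{8\gamma}$, and the claims follow because $S=\emptyset$.

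Otherwise $\|w\|_{2,1}\le2B$. Whether or not $j\in S$, the $j$th term of the sum is at least $\frac B2(\|w_j\|-y_j)\ge0$. Hence $\sum_j(\|w_j\|-y_j)\le2\gamma/B\le\sqrt{2\gamma}$. Finally, $\|w_j^\perp\|^2=\|w_j\|^2-y_j^2\le2\|w_j\|(\|w_j\|-y_j)$, and the Cauchy--Schwarz inequality gives $\|w^\perp\|_{2,1}^2\le2\cdot2B\cdot2\gamma/B=8\gamma$.
\end{proof}

\subsection{Cutting Planes at the Gibbs Center}

Put $k_\gamma=r^2/\gamma$ and $K_\gamma=R^2/\gamma$. In a phase with $\gamma<r^3/R$, we introduce auxiliary template weights $\nu\in(0,\infty)^m$ and radial targets $s\in\mathbb R^m$. With $z=(\nu,s)$, define the energy
\begin{equation}\label{eq:H}
H(z,w)=\sum_{j=1}^m\Big(\nu_j+\frac{\|w_j^\perp\|^2}{\sigma^2\nu_j}\Big)+\frac12\Big\|s-\frac{y(w)}\lambda\Big\|^2,
\end{equation}
where
\[
D=10^6k_\gamma+10^3\sqrt{K_\gamma},\qquad\sigma=\frac{6\sqrt\gamma}D,\qquad\lambda=\frac\gamma{10^3R}.
\]
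Phases with $\gamma\ge r^3/R$ use the energy (\ref{eq:H2}) of Section~\ref{sec:low}. Both energies are jointly convex in $(z,w)$ and strictly convex in $w$.

For a nonempty compact convex set $L$, let $w_L(z)$ minimize $H(z,\cdot)$ over $L$, and let $V_L(z)$ be the minimum. Define
\begin{equation}\label{eq:center}
Z(L)=\int e^{-V_L(z)}\,dz,\qquad \bar w(L)=\frac1{Z(L)}\int w_L(z)\,e^{-V_L(z)}\,dz .
\end{equation}
We call $\bar w(L)$ the \emph{Gibbs center} of $L$. The first sum in (\ref{eq:H}) is the usual variational form of the MKL norm, but the weights are now averaged over instead of optimized. The centers of \cite{MG26,Log26} also average solutions of perturbed problems, under a fixed Gaussian law. In (\ref{eq:center}) the law changes with every cut, and its normalizing constant measures the progress.

\begin{algorithm}
\caption{Multiple Template Learning with Gibbs Centers}\label{alg}
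\begin{algorithmic}[1]
\STATE \textbf{Input}: inference routine, $r$, $R$, $\epsilon$, scaled so that $C=1$
\STATE $\W:=\emptyset$, $U:=\infty$; probe $0$
\WHILE{$U-\underline J>\epsilon$}
\STATE $J_0:=\underline J$, $\gamma:=U-J_0$; solve (\ref{eq:dual}) and fix the energy $H$
\WHILE{$U-\underline J>3\gamma/4$}
\STATE $L:=\{w:J_\W(w)\le J_0+\gamma/2\}$
\STATE Probe any $x$ with $\|x-\bar w(L)\|\le\gamma/(16R)$, and update $\underline J$
\ENDWHILE
\ENDWHILE
\STATE \textbf{return} $\widehat w$
\end{algorithmic}
\end{algorithm}

In the inner loop of Algorithm~\ref{alg} we have $U\le J_0+\gamma$, and hence $\underline J<J_0+\gamma/4$. So $L$ is nonempty, compact and convex.

\subsection{Convergence Analysis}

The algorithm keeps $\underline J\le\min J\le J(\widehat w)\le U$, so its output comes with a certificate of precision. Our main theorem bounds the number of calls. It is proved in Appendix~\ref{app:upper}.

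\begin{theorem}\label{thm:upper}
There is a universal constant $c$ with the following property. For all $C,\epsilon>0$, all numbers and sizes of templates, and all training sets whose feature differences lie in the set (\ref{eq:G}), Algorithm~\ref{alg} returns a point of precision $\epsilon$ after at most
\[
1+c\,\Big[k+M\log\Big(1+\frac{K^{2/3}}M\Big)\Big]
\ \le\ 1+c\,\Big[\frac{Cr^2}\epsilon+\Big(\frac{CR^2}\epsilon\Big)^{2/3}\Big]
\]
inference calls.
\end{theorem}

Each cut inside a phase reduces $Z(L)$ by a constant factor. The remainder $w^\perp$ contributes $O(k_\gamma+\sqrt{K_\gamma})$ to the range of $\log Z$. The scaled radial part $y/\lambda$ lies in an $|S|$-dimensional $\ell_1$ ball of radius $\rho=2B/\lambda$ and contributes $O((|S|\rho^2)^{1/3})$. By Proposition~\ref{prop:geom}, $|S|\rho^2=O(K_\gamma^2)$ whatever $B$ is. This is the source of the exponent $2/3$.

\subsection{Complexity Analysis}

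Table~\ref{tab} compares the bounds for $k\ge1$. The function $t\log(1+b/t)$ increases in both $t$ and $b$. Together with $k\le K\le mk$ and $\log(1+t)=O(t^{3/4})$, this gives
\[
N=O(\sqrt{kK}),\qquad N=O\big(k+m\log(1+k)\big),\qquad N=O\big(k^2\log(2+m/k^2)\big).
\]
So $N$ is at most a constant times every other entry of the table.

\begin{table}[h]
\caption{Order of the number of inference calls for precision $\epsilon$.}\label{tab}
\begin{tabular}{l|l|l}
\hline
Method & Calls & Template size\\
\hline
Bound stated in \cite{MT11} & $K+\log_+(\Delta/CR^2)$ & any\\
Mirror descent \cite{NY83} & $k^2\log(2m)$ & any\\
Nested cutting planes & $\widetilde O(mk)$ & any\\
$\ell_1$ ball methods \cite{BGMM26,MG26,Log26} & $\widetilde O(\sqrt{kK})$ & one feature\\
Algorithm~\ref{alg} & $k+M\log(1+K^{2/3}/M)$ & any\\
\hline
\end{tabular}
\end{table}

For example, suppose that $R^2=mr^2$ and $k\ge m\log(2m)$. Then $N=\Theta(k)$, so learning with $m$ templates takes the same order of passes as learning with one, whereas (\ref{eq:old}) has the term $16mk$. If instead $K=k^2$ and $m\ge k^2$, then $N=\Theta(k^{4/3})$. The earlier bounds are then of order at least $k^2$ for general templates, and $k^{3/2}$ for single features.

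Theorem~\ref{thm:upper} counts inference calls and treats computation on the working set as exact. A Gibbs center depends only on the stored planes and on the parameters of the phase. The density $e^{-V_L}/Z(L)$ is log-concave in at most $2m$ variables, and evaluating $V_L$ is a convex program, so random walks for log-concave densities \cite{LV07} apply. All points of $L$ have norm at most $2r$, because $\gamma\le r^2/2$ in every phase. An average of $O(kK\log(2/\eta))$ independent samples of $w_L(z)$ therefore has the required accuracy with probability $1-\eta$. This is far more arithmetic per call than one solution of (\ref{eq:dual}), and our constants are large. We make no claim about practical training time.

\section{Extension to Low Precision with $p$-Block Norms}\label{sec:low}

When $\gamma\ge r^3/R$, that is, when $K_\gamma\ge k_\gamma^3$, a separate weight for every template is too expensive. We then collect the templates into bins. Each bin receives one weight, and inside a bin we use a $p$-block norm, as mirror descent does.

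Let $n_\gamma=\lceil k_\gamma^2\rceil$. Split $S$ into at most $n_\gamma$ bins of at most $\lceil|S|/n_\gamma\rceil$ templates each. The complement of $S$ is one further bin, and empty bins are dropped. Put
\[
\alpha=2+\log(1+|S|/n_\gamma),\qquad\beta=2+\log(R^2/r^2).
\]
A bin $I\subseteq S$ has $p_I^*=\alpha$, and the further bin has $p_I^*=\beta$. Let $p_I=p_I^*/(p_I^*-1)\in(1,2]$. With $z=(\nu_I)_I$ and $\nu_I>0$, the energy is
\begin{equation}\label{eq:H2}
H(z,w)=\sum_I\Big(\nu_I+\frac{(p_I^*-1)\|w_I\|_{2,p_I}^2}{\sigma^2\nu_I}\Big),
\end{equation}
where now
\[
b=2B\sqrt\alpha+3\sqrt{\gamma\beta},\qquad D=n_\gamma+1+\frac{10^6r^2b^2}{\gamma^2},\qquad\sigma=\frac{2b}D .
\]
These norms only select the query point, and the objective $J$ is unchanged.

\begin{proposition}\label{prop:low}
A phase of Algorithm~\ref{alg} with $\gamma\ge r^3/R$ makes
\[
O\Big(k_\gamma^2\log\big(1+K_\gamma^{2/3}/k_\gamma^2\big)\Big)
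\]
inference calls.
\end{proposition}

The proof is in Appendix~\ref{app:low}.

\section{Optimality of the Bound}\label{sec:lower}

We now consider arbitrary algorithms that know $C,\epsilon,r,R$ and the template sizes, and that access the data only through inference calls. They may query any point, use randomness and perform unlimited computation.

\begin{theorem}\label{thm:lower}
There are universal constants $c',k_0>0$ with the following property. Let $r\le R\le\sqrt m\,r$ and $k\ge k_0$, and fix $m$ nonempty templates, one of which has at least $k/20$ features. Suppose that an algorithm makes at most $T$ calls and reaches precision $\epsilon$ with probability at least $1/2$, for every training set whose feature differences lie in (\ref{eq:G}) and every exact inference routine. Then $T\ge c'N$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The term $k$ is the familiar cost of one large template. For the second term, a linear part of the risk cancels the slope of $\Omega$ along a flat face of the mixed norm ball, and a hard problem on a cube is placed inside that face.

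\section{Conclusion}\label{sec:conc}

Multiple template learning requires $\Theta(k+M\log(1+K^{2/3}/M))$ inference passes in the worst case. Only the radius of a single template is charged at the rate $1/\epsilon$, and the whole feature vector costs $O((CR^2/\epsilon)^{2/3})$ further passes. It remains open whether this count can be attained with a subproblem as cheap as (\ref{eq:dual}). It would also be of interest to find the corresponding formula for $p$-block norm regularizers, uniformly as $p$ tends to $1$.

\appendix

\section{A Center of Gravity Inequality}\label{app:cut}

The next lemma plays the role that Gr\"unbaum's inequality \cite{Gru60} has in the center of gravity method. Its proof uses the classical fact that a variable with a log-concave survival function reaches its mean with probability at least $1/e$ \cite{BP65}; we include the short argument. We also use Pr\'ekopa's theorem \cite{Pre73}: integrating a log-concave function over some of its variables gives a log-concave function of the others. Expectations refer to the density $e^{-V_L}/Z(L)$.

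\begin{lemma}\label{lem:cut}
Let $z$ range over an open convex set, and let $H(z,w)$ be finite, jointly convex, and strictly convex in $w$. Let $L$ be nonempty, compact and convex with $Z(L)<\infty$. Suppose that a vector $a$, a number $\delta>0$ and a measurable function $v>0$ satisfy $\E v\le\delta^2/6$ and
\begin{equation}\label{eq:growth}
\ip a{w-w_L(z)}^2\le v(z)\big(H(z,w)-V_L(z)\big)\qquad\text{for all $z$ and all }w\in L .
\end{equation}
If $L'\subseteq L$ is nonempty, compact and convex, and $\ip a{w-\bar w(L)}\le-2\delta$ on $L'$, then $Z(L')\le\frac45Z(L)$.
\end{lemma}

\begin{proof}
Let $Y=\ip a{w_L(z)}$. This is a bounded random variable with mean $\bar Y=\ip a{\bar w(L)}$. Define
\[
\varphi(t)=\frac1{Z(L)}\int\exp\Big(-\min\{H(z,w):w\in L,\ \ip aw\ge t\}\Big)dz,
\]
with $\min\emptyset=\infty$. The minimum is jointly convex in $(z,t)$, so $\varphi$ is log-concave. The minimum equals $V_L(z)$ when $Y\ge t$, so $\varphi(t)\ge\pi(t):=\Pr(Y\ge t)$. Since $\Pr(\pi(Y)\le u)\le u$ for $u\in[0,1]$, Jensen's inequality gives
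\[
\log\varphi(\bar Y)\ge\E\log\varphi(Y)\ge\E\log\pi(Y)\ge\int_0^1\log u\,du=-1 .
\]

Let $\mathcal E$ be the event $Y\ge\bar Y-\delta$. Outside $\mathcal E$, by (\ref{eq:growth}), the constraint $\ip aw\ge\bar Y$ raises the minimum by at least $\delta^2/v$. On $\mathcal E$, the constraint $w\in L'$ raises it by at least $\delta^2/v$. Hence
\[
\varphi(\bar Y)\le\Pr(\mathcal E)+\E\big[e^{-\delta^2/v}\mathbf 1_{\mathcal E^c}\big],\qquad
\frac{Z(L')}{Z(L)}\le\Pr(\mathcal E^c)+\E\big[e^{-\delta^2/v}\mathbf 1_{\mathcal E}\big].
\]
Adding these and using $e^{-\delta^2/v}\le v/\delta^2$, we get $Z(L')/Z(L)\le\frac76-\frac1e<\frac45$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $L_1\supseteq\cdots\supseteq L_T$ be the sets used by the first $T$ probes of a phase. Suppose that for each of them, and each nonzero $a\in2G$, condition (\ref{eq:growth}) holds with some $v>0$ such that $\E v\le6\cdot10^{-4}\gamma^2$. Then
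\[
T\le1+5\log\big(Z(L_1)/Z(L_T)\big).
\]
\end{lemma}

\begin{proof}
After a probe $t<T$ at $x_t$ the phase continues, so $U>J_0+3\gamma/4$. By (\ref{eq:probe}), $\ip a{w-x_t}<-\gamma/4$ on the nonempty set $L_{t+1}$. In particular $a\ne0$. Since $\|a\|\le2R$, we get $\ip a{w-\bar w(L_t)}\le-\gamma/8$ on $L_{t+1}$. Lemma~\ref{lem:cut} applies with $\delta=\gamma/16$, because $6\cdot10^{-4}<1/1536$. Thus $Z(L_{t+1})\le\frac45Z(L_t)$, and $\log\frac54>\frac15$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For a nonempty compact set $A\subset\mathbb R^m$, let
\[
\omega(A)=\log\Big((2\pi)^{-m/2}\int_{\mathbb R^m}e^{-\dist(s,A)^2/2}\,ds\Big).
\]
This is the logarithm of the Wills functional \cite{Had75}, up to a rescaling of $A$. Related potentials based on intrinsic volumes appear in contextual search \cite{PS18}. The function $\omega$ is nonnegative, increasing under inclusion and invariant under translation. Let $\mathbb B_1$ be the unit $\ell_1$ ball of $\mathbb R^m$.

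\begin{lemma}\label{lem:wills}
Let $\rho>0$.
\begin{enumerate}
\item[(a)] If $A\subseteq\rho\mathbb B_1$ is supported on the coordinates in $S$, and $\chi=(|S|\rho^2)^{1/3}$, then $\omega(A)\le2\chi$ and $\omega(A)\le m+3m\log(1+\chi/m)$.
\item[(b)] For every $A$ and $\theta\ge1$, we have $\omega(\theta(A+\rho\mathbb B_1))\le\omega(A)+\rho+m(\frac32+\log\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $S\ne\emptyset$. For $t>0$, let $\phi_t(x)=\min_y[\frac12(x-y)^2+t|y|]$. It equals $x^2/2$ for $|x|\le t$ and $t|x|-t^2/2$ otherwise. We have
\[
\tfrac12\dist(s,A)^2\ge\sum_{j\in S}\phi_t(s_j)+\sum_{j\notin S}\tfrac12s_j^2-t\rho,
\qquad
\frac1{\sqrt{2\pi}}\int e^{-\phi_t}\le1+\frac{e^{-t^2/2}}t\le1+t^{-2}.
\]
Therefore $\omega(A)\le t\rho+|S|\log(1+t^{-2})$. The choice $t=(|S|/\rho)^{1/3}$ gives the bound $2\chi$. The choice $t=|S|/\rho$ gives $|S|+|S|\log(1+\chi^3/|S|^3)\le m+3m\log(1+\chi/m)$.

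(b) A change of variables gives $\omega(\theta A')\le\omega(A')+m\log\theta$ for any $A'$, so assume $\theta=1$. Let
\[
F(s)=(2\pi)^{-m/2}\int e^{-\|s-x\|_1-\dist(x,A)^2/2}\,dx,\qquad\text{so that}\quad\int F=2^me^{\omega(A)} .
\]
For $y\in A$ and a standard Gaussian vector $\xi$, Jensen's inequality gives
\[
F(s)\ge\E_\xi e^{-\|s-y-\xi\|_1}\ge e^{-\|s-y\|_1-m}.
\]
If $\|y'\|_1\le\rho$, then $\frac12\|s-y-y'\|^2\ge\|s-y\|_1-\rho-m/2$, because $x^2/2\ge|x|-1/2$. Hence $e^{-\dist(s,A+\rho\mathbb B_1)^2/2}\le e^{\rho+3m/2}F(s)$. Integrate, and use $2\le\sqrt{2\pi}$.
\end{proof}

\begin{lemma}\label{lem:phase}
In a phase with energy (\ref{eq:H}), let $L_1,\ldots,L_T$ be as in Lemma~\ref{lem:count}, and put $A_t=y(L_t)/\lambda$. Then
\[
T\le1+5D+5\big(\omega(A_1)-\omega(A_T)\big).
\]
Moreover, $\omega(A_1)=O(K_\gamma^{2/3})$ and $\omega(A_1)=O(m+m\log(1+K_\gamma^{2/3}/m))$. In particular, the phase ends.
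\end{lemma}

\begin{proof}
Fix $L=L_t$ and $A=A_t$. For $x\ge0$,
\begin{equation}\label{eq:int}
\int_0^\infty e^{-\nu-x^2/\nu}\,d\nu\ge\int_x^\infty e^{-\nu-x}\,d\nu=e^{-2x}.
\end{equation}
Given $s$, choose $w\in L$ with $y(w)/\lambda$ nearest to $s$. Proposition~\ref{prop:geom} gives $2\|w^\perp\|_{2,1}/\sigma\le D$. Using $V_L\le H(\cdot,w)$ and (\ref{eq:int}), we get $\int e^{-V_L(\nu,s)}d\nu\ge e^{-D-\dist(s,A)^2/2}$. On the other hand, $V_L(\nu,s)\ge\sum_j\nu_j+\dist(s,A)^2/2$. Thus
\begin{equation}\label{eq:sandwich}
e^{\omega(A)-D}\le(2\pi)^{-m/2}Z(L)\le e^{\omega(A)},
\end{equation}
and the marginal density of $\nu$ is at most $e^{D-\sum_j\nu_j}$. For $0\le\theta_j\le1/2$, it follows that
\begin{equation}\label{eq:moment}
\E\sum_j\theta_j\nu_j\le\log\E e^{\sum_j\theta_j\nu_j}\le D-\sum_j\log(1-\theta_j)\le D+2\sum_j\theta_j .
\end{equation}
Let $a\in2G$ be nonzero. Taking $\theta_j=\|a_j\|^2/(8r^2)$ gives $\E\sum_j\nu_j\|a_j\|^2\le8r^2D+8R^2$.

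Now let $w\in L$ and $d=w-w_L(z)$. The function $H(z,\cdot)$ is quadratic, so first-order optimality gives
\[
H(z,w)-V_L(z)\ge\sum_j\frac{\|d_j^\perp\|^2}{\sigma^2\nu_j}+\frac{\|y(d)\|^2}{2\lambda^2}.
\]
Also $\ip ad=\sum_j\ip{a_j}{d_j^\perp}+\sum_j\ip{a_j}{u_j}y_j(d)$. By the Cauchy--Schwarz inequality, (\ref{eq:growth}) holds with $v=\sigma^2\sum_j\nu_j\|a_j\|^2+2\lambda^2\|a\|^2$. Its mean satisfies
\[
\E v\le\frac{288\gamma r^2}D+\frac{288\gamma R^2}{D^2}+8\lambda^2R^2\le584\cdot10^{-6}\gamma^2 .
\]
Lemma~\ref{lem:count} and (\ref{eq:sandwich}) now give the bound on $T$.

If $S=\emptyset$, then $\omega(A_1)=0$. Otherwise Proposition~\ref{prop:geom} allows us to apply Lemma~\ref{lem:wills}(a) with $\rho=2B/\lambda$, and $\chi^3\le16R^2/\lambda^2=16\cdot10^6K_\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the first probe returns $(q,g)$, then $U=q$ and $\underline J=q-\frac12\|g\|_{2,\infty}^2$. So every phase has $\epsilon<\gamma\le r^2/2$, and hence $K_\gamma\ge k_\gamma\ge2$. Each phase has at most $3/4$ of the gap of the previous one. Put
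\[
M_\gamma=\min\{m,k_\gamma^2\},\qquad\Gamma(\gamma)=M_\gamma\log\big(1+K_\gamma^{2/3}/M_\gamma\big).
\]
The function $\Gamma$ is decreasing, and $N=k+\Gamma(\epsilon)$. The phases fall into three consecutive classes, any of which may be empty.

\emph{Early phases: $K_\gamma^{2/3}\ge k_\gamma^2$.} Here $m\ge K_\gamma/k_\gamma\ge k_\gamma^2$, so by Proposition~\ref{prop:low} a phase costs $O(\Gamma(\gamma))$. We have $\Gamma(\gamma)=K_\gamma^{2/3}\log(1+x)/x$, where $x=K_\gamma^{2/3}/k_\gamma^2$ is proportional to $\gamma^{4/3}$. Since $\log(1+x)/x$ is decreasing, $\Gamma$ grows by a factor at least $(4/3)^{2/3}$ from one early phase to the next. The total cost is $O(\Gamma(\epsilon))$.

\emph{Middle phases: $K_\gamma^{2/3}<k_\gamma^2$ and $K_\gamma^{2/3}\le m$.} By Lemma~\ref{lem:phase}, a phase costs $O(k_\gamma+K_\gamma^{2/3})$. Both terms grow geometrically. Since $K_\gamma^{2/3}\le M_\gamma$, we have $K_\gamma^{2/3}\log2\le\Gamma(\gamma)\le\Gamma(\epsilon)$. The total cost is $O(N)$.

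\emph{Late phases: $m<K_\gamma^{2/3}<k_\gamma^2$.} If there is such a phase, then $M=m$ and $m\log2\le\Gamma(\epsilon)$. Bounding these phases separately would lose a logarithm, so we show that the potential is carried from each one to the next. Number them $i=1,\ldots,i^*$, with parameters $\gamma_i,D_i,\lambda_i$ and radial maps $y^{(i)}$. Let $A_i^{\rm first}$ and $A_i^{\rm last}$ be the first and last of the sets $A_t$ in phase $i$.

Fix $i<i^*$, and let $J_0$ refer to phase $i$. Let $J^-$ be the model just before the last probe of that phase, and let $w^0$ minimize it. Then $J^-(w^0)<J_0+\gamma_i/4$. Let $w$ belong to the first level set of phase $i+1$. That level is below the upper bound $U$ at the start of phase $i+1$, so $J^-(w)\le J_0+\gamma_i$. By convexity, $w'=(w+2w^0)/3$ satisfies $J^-(w')\le J_0+\gamma_i/2$, and so $y^{(i)}(w')/\lambda_i\in A_i^{\rm last}$.

Proposition~\ref{prop:geom} applies to $w$ in both phases. Comparing both radial parts with $(\|w_j\|)_j$ gives $\|y^{(i+1)}(w)-y^{(i)}(w)\|_1\le6\sqrt{\gamma_i}$. Since $y^{(i)}(w)=3y^{(i)}(w')-2y^{(i)}(w^0)$, the set $A_{i+1}^{\rm first}$ lies in a translate of
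\[
\frac{3\gamma_i}{\gamma_{i+1}}\Big(A_i^{\rm last}+\frac{2\sqrt{\gamma_i}}{\lambda_i}\,\mathbb B_1\Big).
\]
We have $2\sqrt{\gamma_i}/\lambda_i\le2D_i$ and $\gamma_i/\gamma_{i+1}\ge4/3$. Lemma~\ref{lem:wills}(b) therefore gives
\[
\omega(A_{i+1}^{\rm first})-\omega(A_i^{\rm last})\le2D_i+O\big(m\log(\gamma_i/\gamma_{i+1})\big).
\]
Summing the bounds of Lemma~\ref{lem:phase}, the late phases cost
\[
O\Big(\sum_iD_i+\omega(A_1^{\rm first})+m\log\frac{\gamma_1}{\gamma_{i^*}}\Big).
\]
The first term is $O(k+\sqrt K)=O(k+m)$, because $K\le mk$. The second is $O(\Gamma(\epsilon))$ by Lemma~\ref{lem:phase}. The third is also $O(\Gamma(\epsilon))$, because $\gamma_1/\gamma_{i^*}=K_{\gamma_{i^*}}/K_{\gamma_1}\le K/m^{3/2}$.

Hence the algorithm stops after $1+O(N)$ calls. The second form of the bound follows from $\log(1+x)\le x$.
\end{proof}

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

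\begin{proof}
For $1<p\le2$, half the squared $L_p$ norm is $(p-1)$-strongly convex with respect to that norm \cite{BCL94}. The same holds for $\|\cdot\|_{2,p}$, since Euclidean spaces embed isometrically into $L_p$ by Gaussian variables.

Let $L$ be a level set of the phase, $w\in L$ and $d=w-w_L(z)$. As $(p_I-1)(p_I^*-1)=1$, strong convexity and optimality give
\[
H(z,w)-V_L(z)\ge\sum_I\frac{\|d_I\|_{2,p_I}^2}{\sigma^2\nu_I}.
\]
For $g\in G$ and a bin $I\subseteq S$, we have $\|g_I\|_{2,\alpha}\le r|I|^{1/\alpha}\le er$. For the further bin, $\|g_I\|_{2,\beta}\le(r^{\beta-2}R^2)^{1/\beta}\le er$. By the H\"older and Cauchy--Schwarz inequalities and $4e^2<30$, condition (\ref{eq:growth}) holds for all $a\in2G$ with $v=30r^2\sigma^2\sum_I\nu_I$.

Outside $S$ we have $w_j=w_j^\perp$. Proposition~\ref{prop:geom} thus gives $\sum_I\sqrt{p_I^*-1}\,\|w_I\|_{2,p_I}\le b$ on $L$. From (\ref{eq:int}) and $V_L\ge\sum_I\nu_I$ we obtain $e^{-D}\le Z(L)\le1$, and the density of $\nu$ is at most $e^{D-\sum_I\nu_I}$. The computation (\ref{eq:moment}) with all $\theta_I=1/2$ gives $\E\sum_I\nu_I\le2D+2(n_\gamma+1)\le4D$. Hence
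\[
\E v\le480\,r^2b^2/D\le480\cdot10^{-6}\gamma^2 .
\]
By Lemma~\ref{lem:count}, the phase makes at most $1+5D$ calls.

It remains to bound $D$. Put $\kappa=K_\gamma/k_\gamma^3\ge1$, so that $R^2/r^2=\kappa k_\gamma^2$. If $S\neq\emptyset$, then $|S|/n_\gamma\le4\kappa r^2/B^2$. Since $B\le r$ and $t\log(1+4\kappa r^2/t)$ increases in $t$,
\[
B^2\alpha\le r^2\big(2+\log(1+4\kappa)\big).
\]
This also holds if $S=\emptyset$. Further, $\gamma\beta=r^2(2+\log\kappa+2\log k_\gamma)/k_\gamma$, and $k_\gamma\ge2$ because the gap after the first probe is at most $r^2/2$. So $b^2=O(r^2\log(1+\kappa))$ and $D=O(k_\gamma^2\log(1+\kappa^{2/3}))$, as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We start from a version of the lower bound on a cube, due to Nemirovski and Yudin \cite{NY83} and, for randomized methods, to Braun, Guzm\'an and Pokutta \cite{BGP17}. We include a proof, because we need polyhedral functions and unrestricted queries. Transferring such bounds through a linear map is the idea behind the shattering bounds of \cite{SS12}.

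For integers $d,h\ge1$, draw $\zeta_1,\ldots,\zeta_h$ independently and uniformly from $\{\pm1\}^d$. Put $z_0=0$ and $z_l=z_{l-1}+4^{-l}\zeta_l$. Define
\[
\psi(x)=\max_{1\le l\le h}\psi_l(x),\qquad\psi_l(x)=2^{-l}\big(\|x-z_l\|_\infty-4^{-l}/3\big).
\]
Then $\|z_h\|_\infty\le1$ and $\psi(z_h)\le0$. The affine pieces of $\psi$ are indexed by a level $l$, a coordinate $i$ and a sign, and their slopes are $\pm2^{-l}e_i$. A query returns the lexicographically first maximal piece.

\begin{lemma}\label{lem:cube}
If an algorithm makes at most $T$ queries and finds $x$ with $\psi(x)<\frac238^{-h}$ with probability at least $1/2$, then $T+1\ge dh/4$.
\end{lemma}

\begin{proof}
Suppose that $t=\|x-z_l\|_\infty\ge4^{-l}$. Then $\psi_l(x)\ge\frac238^{-l}$. If $l<h$, we also have
\[
\psi_{l+1}(x)\le2^{-l}(t/2+4^{-l}/12)<\psi_l(x),\qquad\|x-z_{l+1}\|_\infty\ge4^{-l-1}.
\]
By induction, no piece of a level above $l$ is maximal at $x$.

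Fix the random bits of the algorithm, and treat its output as one more query. We expose the signs $\zeta_{l,i}$ one at a time. Given a query $x$, take the first level $l$ that has unexposed signs. Among these, expose the one with the largest $|x_i-z_{l-1,i}|$, taking the smallest $i$ in a tie. Call the exposure a \emph{hit} if $\zeta_{l,i}(x_i-z_{l-1,i})\le0$. Repeat until a hit occurs or no signs remain.

At a hit, $|x_i-z_{l,i}|=|x_i-z_{l-1,i}|+4^{-l}$. So $\psi(x)\ge\frac238^{-h}$, and higher levels do not affect the answer. An unexposed coordinate $i'$ of level $l$ has $|x_{i'}-z_{l,i'}|\le|x_i-z_{l,i}|$, with equality only if $i'>i$. The answer is therefore determined by the exposed signs, and the remaining signs stay independent and uniform.

Each exposure is a hit with conditional probability at least $1/2$. Thus at most $2(T+1)$ signs are exposed in expectation. Success requires that all $dh$ signs are exposed, and Markov's inequality finishes the proof.
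\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Training sets.} Consider a finite family of functions $F$, each a finite maximum of affine pieces with slopes in $G$, and each with a comparison point $w^\circ$. Choose one constant $Q$ so large that all pieces of all $F+Q$ have positive offsets and $F(w^\circ)+Q\ge0$ throughout the family. Take a single training example whose true output has zero features and zero loss. Add one output for each piece of $F+Q$, with the slope as its feature vector and the offset as its loss. Then $R_{emp}=\max\{0,F+Q\}$, and
\[
J(w)-\min J\ge(\Omega+F)(w)-(\Omega+F)(w^\circ).
\]
In both constructions below, one query to $\psi$ simulates one inference call.

\emph{The term $k$.} Let $d=\lfloor k/20\rfloor$, $h=1$ and $\tau=r/d$. Let $x$ consist of $d$ coordinates of the large template, and put $F(w)=r\tau\psi(x/\tau)$. Let $w^\circ$ have $x=\tau z_1$ and zeros elsewhere, so that $(\Omega+F)(w^\circ)\le r^2/(32d)$. If $\psi(x/\tau)\ge1/12$, then $(\Omega+F)(w)\ge r^2/(12d)$. The difference is $5r^2/(96d)>\epsilon$. Lemma~\ref{lem:cube} gives $T+1\ge d/4$. For large $k_0$, this yields $T\ge1$ and $T\gtrsim k$.

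\emph{A cube inside a face.} We use the following form of Kashin's theorem for sign matrices \cite{LPRTV05}. There is a universal $c_0\in(0,1]$ such that, for every $n_0\ge1$, some $\mathsf A\in\{\pm1\}^{n_0\times2n_0}$ satisfies $\|\mathsf A^Tx\|_1\ge c_0n_0\|x\|$ for all $x$. Comparing support functions shows that every vector of $[-1,1]^{n_0}$ equals $\mathsf Av$ for some $v$ with $\|v\|_\infty\le1/(c_0\sqrt{n_0})$.

For an integer $t\ge1$, put $d=n_0t$ and $m'=2^{t+1}n_0$. Let $\mathsf P$ be the $d\times m'$ sign matrix with columns $\mathsf A_i\otimes\eta$, where $\mathsf A_i$ is a column of $\mathsf A$ and $\eta\in\{\pm1\}^t$. Every $z\in[-1,1]^d$ can be written as $\sum_{i=1}^{2n_0}\mathsf A_i\otimes v_i$ with $c_0\sqrt{n_0}\,v_i\in[-1,1]^t$. Each point of $[-1,1]^t$ is a convex combination of sign vectors. Hence
\begin{equation}\label{eq:rep}
z=\mathsf P\mu\quad\text{for some $\mu\ge0$ with}\quad\sum_j\mu_j=\Lambda:=2\sqrt{n_0}/c_0 .
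\end{equation}

Suppose that $m'\le m$, and let $x\in\mathbb R^{m'}$ consist of one coordinate from each of $m'$ templates. Put $B=\frac12\min\{r,R/\sqrt{m'}\}$, $\tau=B/\Lambda$ and
\[
F(w)=-B\sum_jx_j+B\tau\,\psi(\mathsf Px/\tau).
\]
Each slope has at most $m'$ nonzero entries, which lie in distinct templates and have size at most $2B$. So the slopes lie in $G$. For all $w$, we have $\Omega(w)-B\sum_jx_j\ge-B^2/2$. Let $\mu$ represent $z_h$ in (\ref{eq:rep}), and let $w^\circ$ have $x=\tau\mu$ and zeros elsewhere. Then $(\Omega+F)(w^\circ)\le-B^2/2$. A point with $\psi(\mathsf Px/\tau)\ge\frac238^{-h}$ is therefore suboptimal by at least
\[
\frac23\,8^{-h}\frac{B^2}\Lambda=\frac{c_0\,\epsilon}{12\cdot8^h\sqrt{n_0}}\min\{k,K/m'\}.
\]
With $c_1=13/c_0$, Lemma~\ref{lem:cube} and $T\ge1$ give
\begin{equation}\label{eq:lb}
T\ge\frac{n_0th}8\qquad\text{whenever}\quad m'\le m\ \text{ and }\ c_18^h\sqrt{n_0}\le\min\{k,K/m'\}.
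\end{equation}

\emph{The case $K\le k^3$.} Put $X=K^{2/3}\le k^2$ and $t=1$, so that $m'=4n_0$. Choose
\[
n_0=\big\lfloor\min\{m/4,\ X/(1024c_1^2)\}\big\rfloor .
\]
If $n_0=0$, then $m\le3$ or $X=O(1)$. In either case $N\le k+X=O(k)$, and we are done. Otherwise $\min\{k,K/m'\}\ge\sqrt X/4$, so (\ref{eq:lb}) applies as soon as $16c_1^2\,64^hn_0\le X$. The largest such $h$ is at least $1$ and satisfies $h\gtrsim\log(1+X/n_0)$. As $n_0$ is of order $\min\{m,X\}$, we obtain
\[
T\gtrsim m\log(1+X/m)\ge M\log(1+X/M).
\]

\emph{The case $K>k^3$.} Put $h=1$ and $n_0=\lfloor(k/(8c_1))^2\rfloor$, which is of order $k^2$ if $k_0\ge8c_1$. Let $t$ be the largest integer with $m'=2^{t+1}n_0\le K/k$. Then $2^{t+2}>64K/k^3$, so $t\ge4+\log_2(K/k^3)$. Since $K/k\le m$ and $K/m'\ge k$, the conditions of (\ref{eq:lb}) hold. We obtain
\[
T\gtrsim k^2\log(1+K^{2/3}/k^2)\ge M\log(1+K^{2/3}/M).
\]
Together with $T\gtrsim k$, this gives $T\gtrsim N$ in both cases.
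\end{proof}

\end{document}
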